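\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{How Many Wrong Models Does Thompson Sampling Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Thompson Sampling over a finite class of misspecified models can lose a constant amount per period forever. We ask whether the class can be chosen in advance so that this does not happen. Call a class $\eps$-robust if the unmodified algorithm almost surely has no long-run average regret in every i.i.d.\ environment with rewards in $[0,1]$ whose best choice leads the others by more than $\eps$. With $K$ actions and no covariates, the smallest $\eps$-robust class has between $K(1-\eps)/(2\eps)$ and $K\lceil1/\eps\rceil$ models, although approximating the rewards takes exponentially many. The upper bound comes from a simple Gaussian class. When its mesh, prior and variance are tuned to a horizon $T\ge K^3$, it has expected regret at most $10\sqrt{KT}$, the minimax rate, with no gap assumption. With covariates and $n$ candidate policies, the answer changes. For small $\eps$ and $n\ge\eps^{-3}$, the worst-case number of models needed is $n^{\Theta(1/\eps^2)}$. This second upper bound uses specially built non-Gaussian densities. Both lower bounds hold for arbitrary positive likelihoods.
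\end{abstract}

\section{Introduction}

A firm that sets prices, or a planner who allocates treatments, often learns by keeping a posterior over a few models and acting on a draw from it. This is Thompson Sampling (TS). In practice none of the models is true.

With exogenous data, a misspecified posterior concentrates on the models of best Kullback--Leibler fit \citep{berk,white}. Under TS the data depend on the posterior. \citet{dai} studies this feedback for a finite class, introduces a pseudo-truth set and an overshadowing relation between models, and reports average regret that need not vanish. That paper ends with two suggestions. Some structural condition may keep Bayesian updating near-optimal under misspecification, and it may be possible to design simple procedures that are robust to it.

We take up both suggestions. We leave Bayes' rule and the sampling step unchanged and design only the model class. The reward function is arbitrary and need not be close to any model. A class is \emph{$\eps$-robust} if TS almost surely has no long-run average regret whenever the best choice leads by more than $\eps$. For finitely many actions and i.i.d.\ environments with rewards in $[0,1]$, we obtain four results.

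First, without covariates, we find the size of the smallest $\eps$-robust class up to a factor that tends to two as $\eps\to0$. It is of order $K/\eps$, whereas approximating all reward vectors within $\eps$ takes at least $(2\eps)^{-K}$ models. Second, the class that attains this order has long-run average regret $O(\eps)$ in every environment. With tuning and $T\ge K^3$, it also attains the minimax regret rate. Third, still without covariates, any finite Gaussian class with means in $[0,1]$ can be made robust by adding polynomially many models. Fourth, with covariates and $n$ policies, the logarithm of the worst-case minimal size is of order $\log\binom{n+\lceil\eps^{-2}\rceil}{n}$ for $\eps\le1/30$, for any number of actions.

One mechanism lies behind these results. Once TS settles on a policy, the models that fit that policy best are all that matter, and their relative weights stop responding to its rewards. The class must therefore distinguish those rewards finely enough to judge every deviation. It must also contain rivals that fit the current policy equally well and recommend something else. Accuracy on unplayed actions is unnecessary.

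\paragraph{Literature Review}
The closest work is \citet{dai} and \citet{dcq}. The latter classify the dynamics for two models and two actions, and give sufficient conditions for ergodicity or transience of larger classes. Like the economic theory of misspecified learning \citep{ep,fls,fii}, these papers take the class and the environment as given. Our sufficient condition is related to the iterated elimination of dominated models in \citet{fii}, but it must handle exact ties and eliminated actions that are still played infinitely often.

Standard regret bounds for misspecified bandits contain a term proportional to the horizon times the approximation error \citep{lsw,fgmz}. \citet{bg} identify regions of badly misspecified instances on which $\eps$-greedy and LinUCB still succeed. They also give a two-action example, a tube around the diagonal, that works for almost every instance under forced exploration. For two actions our Gaussian class is a finite relative of that tube. \citet{sxz} characterize the success of the greedy rule on correctly specified finite classes. The regret rates we obtain are available from other algorithms or from unrestricted priors \citep{acfs,ag}. Our contribution is to obtain them from exact posterior sampling over small wrong classes, and to determine the minimal size of a robust class. We know of no earlier bounds on that size.

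We borrow several ideas. The Gaussian class behaves like the aspiration-level rule of \citet{gs}. Tilting weights toward optimistic models goes back to \citet{kb}, and \citet{zhang} adds a bonus to the log-likelihood in TS. Our covariate construction uses the energy-increment argument behind multiaccuracy \citep{ttv,hkrr}. The lower bounds compare two environments in the tradition of \citet{lr}, except that we alter the action that is played most.

Section 2 gives the setting and Section 3 two examples. Section 4 states the theorems, and Section 5 the two propositions on which they rest. Complete proofs are in the Appendix.

\section{Model Setup}

There are $K\ge2$ actions. In period $t=0,1,\dots$ the decision maker sees a covariate $X_t$, chooses $A_t$ and receives $R_t\in[0,1]$. An \emph{environment} consists of a law for the i.i.d.\ covariates and a conditional law of $R_t$ given $(A_t,X_t)$, which does not otherwise depend on the past. Its mean is $g(a,x)$.

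\medskip\noindent\textbf{Models.}
A model $\theta$ is a conditional density $f_\theta(r\mid a,x)$ on $\mathbb R$ with finite mean $r_\theta(a,x)$. The densities in a class $\Theta$ share a dominating measure and are positive and finite at every $r\in[0,1]$, so Bayes' rule is always defined. Without covariates, a \emph{Gaussian class} is a finite set $\Theta\subset\mathbb R^K$ in which $\theta$ predicts $N(\theta_a,\sigma^2)$ at action $a$, for a common $\sigma>0$. We then write $g_a$ for the true means.

\medskip\noindent\textbf{Thompson Sampling.}
Given a full-support prior $\pi_0$, the posterior is
\[
\pi_t(\theta)\propto\pi_0(\theta)\prod_{s<t}f_\theta(R_s\mid A_s,X_s).
\]
TS draws $\theta_t\sim\pi_t$ independently of $X_t$ and plays a maximizer of $r_{\theta_t}(\cdot,X_t)$. Ties are broken uniformly at random. Let $N_a(t)$ count the plays of $a$ before period $t$.

\medskip\noindent\textbf{Policies and Regret.}
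The benchmark is a set $\Pi$ of $n\ge2$ policies, that is, measurable maps from covariates to actions. Without covariates, $\Pi$ is the set of actions. Put $V(\mu)=\E\,g(\mu(X),X)$ and let $\mu^*$ be a best policy; a best action is written $*$. The \emph{gap} is $V(\mu^*)-\max_{\mu\ne\mu^*}V(\mu)$. Average regret is
\[
AR_T=V(\mu^*)-\frac1T\sum_{t<T}g(A_t,X_t).
\]

\begin{definition}[Robust Class]
A finite class is $\eps$-robust for $\Pi$ if $\limsup_T AR_T\le0$ almost surely, for every full-support prior and every environment with gap greater than $\eps$.
\end{definition}

Let $M(K,\eps)$ be the smallest size of an $\eps$-robust class without covariates. Let $M_{\rm cov}(n,K,\eps)$ be the supremum of the smallest size over all covariate spaces and all sets of $n$ policies.

\section{Examples}

\textbf{Example 1: an accurate class that fails.}
Let $\Theta\subset[0,1]^K$ be an arbitrarily fine Gaussian net in general position, so that all the numbers $\theta_a$ are distinct. Take a model $\theta$ with all coordinates below $1/2$, and let $i$ be its maximizer. Let action $i$ pay exactly $\theta_i$, another action pay $1$, and the rest pay $0$. While only $i$ is played, $1-\pi_t(\theta)$ decays geometrically. With positive probability, $\theta$ is therefore drawn forever. The class is not even $\frac12$-robust.

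\medskip\noindent
\textbf{Example 2: the ladder.}
Fix an integer $m\ge2$ and put $\eta=1/m$. The \emph{ladder} is the Gaussian class of the $Km$ models
\[
\theta^{j,k}_a=\eta\bigl(k+\one\{a=j\}\bigr),\qquad 1\le j\le K,\quad 0\le k\le m-1.
\]
Model $(j,k)$ says that all actions pay $k\eta$, except $j$, which pays one step more. We call $k$ its level. The ladder is badly misspecified. If $g=(1,\frac23,0,0)$, every model misses some action by at least $1/3$. Moreover, no model fits strictly better than another at all four actions, so uniform dominance, which defines the pseudo-truth set in \citet{dai}, eliminates nothing.

The useful feature is that $(j,k)$ and $(i,k+1)$ make the same prediction at $j$ whenever $i\ne j$. Playing $j$ can never refute the claim that $i$ is better.

\section{Main Results}

\begin{theorem}[Minimal Size without Covariates]\label{thm:size}
For all $K\ge2$ and $0<\eps<1$,
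\[
\frac{K(1-\eps)}{2\eps}\le M(K,\eps)\le K\Bigl\lceil\frac1\eps\Bigr\rceil.
\]
The lower bound holds even if robustness is required only for one prior and for Bernoulli rewards. In particular, no finite class has almost surely vanishing average regret in all environments.
\end{theorem}

The upper bound is part (a) of the next theorem with $m=\lceil1/\eps\rceil$.

\begin{theorem}[The Ladder]\label{thm:ladder}
Run TS on the ladder in an environment without covariates.
\begin{enumerate}
\item[(a)] For every $\sigma$ and every full-support prior, if the gap exceeds $\eta$, then almost surely $N_a(T)=O(\log T)$ for all $a\ne*$.
\item[(b)] For every $\sigma$ and every full-support prior, and for any gap, almost surely $\limsup_TAR_T\le2\eta$.
\item[(c)] Let $T\ge K^3$, $m=\lceil\sqrt{T/K}\rceil$, $\sigma^{-2}=K\log(KmT^2)$ and $\pi_0(j,k)\propto\exp(4Kk/\sigma^2)$. Then, for any gap, $T\,\E[AR_T]\le10\sqrt{KT}$.
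\end{enumerate}
\end{theorem}

Constants in almost sure bounds may be random. Part (c) uses at most $\frac32\sqrt{KT}$ models, and no algorithm has worst-case regret of smaller order \citep{acfs}. The intuition is that the level acts as an aspiration. Actions that fall short of it lose weight when played. If all the played actions exceed it, Bayes' rule raises the level.

A decision maker who has structural models need not discard them.

\begin{theorem}[Completing a Given Class]\label{thm:complete}
Without covariates and for $0<\eps<1$, every Gaussian class $\Theta_0\subset[0,1]^K$ is contained in an $\eps$-robust Gaussian class with at most $|\Theta_0|\,K\,(K+\lceil1/\eps\rceil+1)^3$ models.
\end{theorem}

With covariates one might hope to treat the $n$ policies as actions and use $n\lceil1/\eps\rceil$ models. That would make the likelihood depend on which policy produced the action, and a model of the reward given $(a,x)$ cannot do so. The restriction recalls the difficulty that likelihood methods have with propensity scores \citep{rr}. The next theorem gives its cost.

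\begin{theorem}[Minimal Size with Covariates]\label{thm:cov}
There are absolute constants $c_1,c_2>0$ such that, for all $n\ge2$, $K\ge2$ and $0<\eps\le1/30$,
\[
c_1\log\binom{n+\lceil\eps^{-2}\rceil}{n}\le\log M_{\rm cov}(n,K,\eps)\le c_2\log\binom{n+\lceil\eps^{-2}\rceil}{n}.
\]
In particular, $M_{\rm cov}=n^{\Theta(1/\eps^2)}$ when $n\ge\eps^{-3}$. The class in the upper bound depends only on $\Pi$, $K$ and $\eps$. When the gap exceeds $\eps$, it almost surely departs from $\mu^*$ in only $O(\log T)$ of the first $T$ periods. The lower bound holds even for one prior, Bernoulli rewards and a known covariate law.
\end{theorem}

To judge a switch from $\mu$ to $\nu$, the learner must know to within about $\eps$ what $\mu$ earns where the two policies disagree. The best-fitting model must carry these $n-1$ numbers simultaneously. In the worst case they fill a Euclidean ball, and counting the points of an $\eps$-grid in that ball gives the lower bound. For the upper bound, a sum of $O(\eps^{-2})$ indicator functions records all of these numbers. Each such sum comes with auditing models that trigger exploration. These models are not Gaussian, and they put mass on rewards outside $[0,1]$.

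\section{Convergence within the Pseudo-Truth Set}

\subsection{Overshadowing and a Sufficient Condition}

Consider a Gaussian class without covariates. We use an action-by-action variant of the overshadowing relation of \citet{dai}.

\begin{definition}[Overshadowing at an Action]
Model $\gamma$ overshadows $\theta$ at $a$ if $\gamma_a=\theta_a$ or $|\gamma_a-g_a|<|\theta_a-g_a|$.
\end{definition}

\begin{proposition}[Ordered Overshadowing]\label{prop:order}
Let $\prec$ be a linear order on the actions with $*$ last. Suppose that for every $\theta\in\Theta$ and every maximizer $j\ne*$ of $\theta$ there is $\gamma\in\Theta$, with unique maximizer $*$, such that
\begin{enumerate}
\item[(i)] $\gamma$ overshadows $\theta$ at every $a\succ j$;
\item[(ii)] either $\gamma$ overshadows $\theta$ at $j$, or both $\theta_j-g_j=g_j-\gamma_j>0$ and $\gamma_*\ne\theta_*$.
\end{enumerate}
Then, for every full-support prior, almost surely $N_j(T)=O(\log T)$ for all $j\ne*$.
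\end{proposition}

Here $\gamma$ may fit arbitrarily badly at the actions before $j$. The second alternative in (ii) covers a true mean exactly halfway between two predictions. As a first application, a false unimodality restriction need not cause any long-run loss.

\begin{corollary}
The Gaussian class of all vectors in $\{0,\eta,\dots,1\}^K$ that are first nondecreasing and then nonincreasing is $\eta$-robust.
\end{corollary}

\begin{proof}
Order the actions other than $*$ by increasing distance from $*$, and put $*$ last. Given $\theta$ and $j$, let $h$ be a grid point nearest to $g_*$, with $h=\theta_*$ if possible. Set $\gamma_*=h$. Set $\gamma_a=\min(\theta_j,h-\eta)$ for $a$ strictly between $j$ and $*$, and $\gamma_a=\min(\theta_a,h-\eta)$ for all other $a$. Then $\gamma$ is in the class. The actions strictly between $j$ and $*$ precede $j$. At all other actions $\gamma$ overshadows $\theta$, because the gap gives $g_a<h-\eta/2$ for $a\ne*$.
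\end{proof}

\subsection{A Necessary Condition}

Now allow arbitrary models. Let rewards be Bernoulli, and let the covariate law $P$ have full support on a finite set $\mathcal X$. Fix a policy $\mu$. For $u:\mathcal X\to(0,1)$ define
\[
\Lambda_\theta(u)=\sum_xP(x)\bigl[u(x)\log f_\theta(1\mid\mu(x),x)+(1-u(x))\log f_\theta(0\mid\mu(x),x)\bigr],
\]
and let $S_\mu(u)=\arg\max_\theta\Lambda_\theta(u)$ be the set of best-fitting models. Call $u$ \emph{regular} if $\Lambda_\theta(u)=\Lambda_\gamma(u)$ only when the affine functions $\Lambda_\theta$ and $\Lambda_\gamma$ coincide. Regular points are dense. Let $F_\mu$ be the event that the fraction of periods with $A_t\ne\mu(X_t)$ tends to zero.

\begin{proposition}[Separation of Best Fits]\label{prop:sep}
Let two such environments have the same $P$ and means $g,g'$ that agree whenever $a\ne\mu(x)$. Suppose $u(x)=g(\mu(x),x)$ and $u'(x)=g'(\mu(x),x)$ are regular. If, for a given prior, $\Prob_g(F_\mu)>0$ and $\Prob_{g'}(F_\mu)=0$, then $S_\mu(u)\cap S_\mu(u')=\emptyset$.
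\end{proposition}

The proposition assumes nothing about the dynamics inside $S_\mu(u)$. This is why it yields lower bounds for every class.

\section{Conclusion and Future Work}

Accurate approximation is neither necessary nor sufficient for the robustness of TS. Without covariates, order $K/\eps$ crude models are necessary and sufficient. With covariates, the worst-case number is polynomial in the number of policies, with degree of order $\eps^{-2}$.

Some questions remain open. The lower bounds concern guarantees that hold with probability one, and they do not show that the class in Theorem~\ref{thm:ladder}(c) is the smallest with minimax regret. For the covariate construction we prove nothing when the gap is at most $\eps$. We also do not know whether Gaussian regression models can attain the upper bound of Theorem~\ref{thm:cov}.

\section{Appendix}

Asymptotic statements hold almost surely. The letter $c$ denotes a positive deterministic constant and $C$ a finite random one. Both may change between lines and depend on everything except time. ``Late'' means after some finite random time. We use two facts throughout.

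\begin{enumerate}
\item[(F1)] Almost surely on the event that their conditional probabilities given the past are summable, only finitely many of a sequence of adapted events occur. This is L\'evy's Borel--Cantelli lemma. For example, a model is drawn only finitely often in periods in which its log-likelihood trails that of another model by $ct$.
\item[(F2)] Let adapted events $E_t$ have conditional probabilities $p_t$, and let $N(t)$ count those before $t$. Then $\sum_tp_t(2+N(t))^{-2}<\infty$. Indeed, its expectation is $\E\sum_t\one_{E_t}(2+N(t))^{-2}\le1$.
\end{enumerate}

Without covariates, let $p_t(a)$ be the conditional probability of playing $a$. Assign each action an i.i.d.\ sequence of rewards in advance, and let $W_a(N)$ be the sum of the first $N$ of them minus $Ng_a$. This centered random walk satisfies $W_a(N)=o(N)$, and $W_a(N)\le0$ for infinitely many $N$.

\subsection{Proof of Proposition \ref{prop:order}}

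Up to a constant, $\sigma^2\log(\pi_t(\theta)/\pi_t(\gamma))$ equals
\begin{equation}\label{eq:odds}
\sum_a\Bigl[(\theta_a-\gamma_a)W_a(N_a)-\frac{N_a}{2}\bigl((\theta_a-g_a)^2-(\gamma_a-g_a)^2\bigr)\Bigr].
\end{equation}
Put $\lambda_t=\log(2+N_*(t))$. We prove by induction along $\prec$ that $N_j(t)\le C\lambda_t$ for each $j\ne*$.

Assume this for the actions before $j$. Take $\theta$ with maximizer $j$ and its partner $\gamma$. The earlier actions contribute at most $C\lambda_t$ to \eqref{eq:odds}. An action $a$ at which $\gamma$ overshadows $\theta$ contributes zero if $\gamma_a=\theta_a$, and at most $C-cN_a$ otherwise. Since $\theta_j\ge\theta_*$ and $\gamma_j<\gamma_*$, the two models differ at $j$ or at $*$. In the second alternative of (ii) they differ at $*$, and $j$ contributes a positive multiple of $W_j(N_j)$. Use $\pi_t(\gamma)\le p_t(*)$ and sum over $\theta$. For a deterministic $B>0$ this gives
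\[
p_t(j)\le p_t(*)\,e^{C\lambda_t}\Bigl(e^{-cN_j}+e^{-cN_*+B\max(W_j(N_j),0)}\Bigr).
\]
Fix these $c$ and $C$. For an integer $L$, call period $t$ \emph{$L$-blocked} if $N_j\ge L\lambda_t$ and $BW_j(N_j)\le cN_*/2$. If $cL\ge C+2$, then $p_t(j)\le C'p_t(*)(2+N_*)^{-2}$ in every such period. Apply (F1) and (F2) for each integer $L$. Almost surely there is an $L$ for which $j$ is played in no late $L$-blocked period.

If $N_j$ is bounded, we are done. Otherwise $j$ is played in arbitrarily late periods with $W_j(N_j)\le0$. These periods satisfy $N_j<L\lambda_t$, and hence $N_*\to\infty$. At late times the inequality $N_j\le L\lambda_t+1$ therefore implies $BW_j(N_j)\le BN_j\le cN_*/2$. While this inequality holds, $j$ can be played only if $N_j<L\lambda_t$. So once it holds at a late time, it holds forever. This completes the induction. \qed

\subsection{Proof of Proposition \ref{prop:sep}}

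Suppose the two sets share a model. By regularity, both consist of exactly the models with the same affine function $\Lambda$ as that model. Call this set $S$.

Under any rule for choosing actions, on $F_\mu$ the log-likelihood of $\theta$ differs in only $o(t)$ bounded terms from the i.i.d.\ sum obtained by always following $\mu$. It is thus $t\Lambda_\theta(u)+o(t)$ under $g$, and $t\Lambda_\theta(u')+o(t)$ under $g'$. In both environments,
\begin{equation}\label{eq:S}
1-\pi_t(S)\le Ce^{-ct}\quad\text{on }F_\mu.
\end{equation}
By (F1), there is a history $H$ of some length $t_0$ such that the following has positive probability under $g$: the history $H$ occurs, $F_\mu$ occurs, and $\theta_t\in S$ for all $t\ge t_0$.

Let $Q_g$ be the law of the process that starts from $H$ and then draws from $\pi_t(\cdot\mid S)$. Comparing the probabilities of finite paths and passing to the limit gives
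\begin{equation}\label{eq:Q}
\Prob_g\bigl(F_\mu,\ \theta_t\in S\text{ for all }t\ge t_0\mid H\bigr)=\E_{Q_g}\Bigl[\one_{F_\mu}\prod_{t\ge t_0}\pi_t(S)\Bigr].
\end{equation}
Hence $Q_g(F_\mu)>0$. Since $0<u'<1$ and the environments agree elsewhere, $H$ also has positive probability under $g'$, and \eqref{eq:Q} holds for $g'$ too.

For $\theta,\gamma\in S$, the coefficients of $u(x)$ in $\Lambda_\theta$ and $\Lambda_\gamma$ are equal. Therefore the ratio $f_\theta(r\mid\mu(x),x)/f_\gamma(r\mid\mu(x),x)$ is the same for $r=0$ and $r=1$. So $\pi_t(\cdot\mid S)$ does not depend on the rewards received when $A_s=\mu(X_s)$. All other rewards have the same law in the two environments. It follows that $(X_t,\theta_t,A_t)_{t\ge t_0}$ has the same law under $Q_g$ and $Q_{g'}$, and $Q_{g'}(F_\mu)>0$. By \eqref{eq:S}, the product in \eqref{eq:Q} is positive $Q_{g'}$-almost surely on $F_\mu$. Thus $\Prob_{g'}(F_\mu)>0$, a contradiction. \qed

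\subsection{Proof of the Lower Bound in Theorem \ref{thm:size}}

Let $\Theta$ be $\eps$-robust, fix an action $i$, and put $q=\lceil(1-\eps)/(2\eps)\rceil$. Since $2\eps(q-1)<1-\eps$, there are regular points $\eps<u_1<\dots<u_q<1$ spaced more than $2\eps$ apart.

For $l<l'$, give one other action the mean $(u_l+u_{l'})/2$ and all remaining actions the mean zero. If $g_i=u_{l'}$, robustness gives $F_i$ probability one. If $g_i=u_l$, it gives $F_i$ probability zero. By Proposition~\ref{prop:sep}, the sets $S_i(u_1),\dots,S_i(u_q)$ are disjoint.

Each $S_i(u_l)$ contains a model with unique maximizer $i$. To see this, let $g_i=u_l$ and let all other means be zero. Then $F_i$ holds almost surely, and by \eqref{eq:S} all late draws lie in $S_i(u_l)$. If each such draw played $i$ with probability at most $1/2$, then $F_i$ would fail. So each of the $K$ actions is the unique maximizer of at least $q$ models, and $|\Theta|\ge Kq$. \qed

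\subsection{Proof of Theorem \ref{thm:ladder}}

Write $\tau_k=(k+\frac12)\eta$ for the midpoints of the grid.

\paragraph{Part (a).}
Order the actions by increasing mean. We check Proposition~\ref{prop:order} for $\theta=(j,k)$ with $j\ne*$.

If $g_j>\tau_k$, then $g_*>\tau_{k+1}$, so $\gamma=(*,k+1)$ is in the ladder. It agrees with $\theta$ at $j$ and is strictly closer to the truth at every $a\succ j$.

If $g_j\le\tau_k<g_*$, take $\gamma=(*,k)$. It differs from $\theta$ only at $j$ and $*$, is strictly closer at $*$, and satisfies (ii).

If $g_*\le\tau_k$, then $k\ge1$ because $g_*>\eta$. Let $l$ be the largest index in $\{1,\dots,k\}$ with $\tau_{l-1}\le g_*$, and take $\gamma=(*,l-1)$. Either $l=k$ or $g_*<\tau_l$, so $\gamma$ overshadows $\theta$ at $*$. For $a\ne*$ we have $g_a<g_*-\eta\le\tau_{l-1}$, so $\gamma$ is strictly closer at $a$.

\paragraph{Likelihood identities.}
Let $y_{a,k}(t)=\sum_{s<t:A_s=a}(R_s-\tau_k)$. Up to a term common to all models, the log-likelihood of $(j,k)$ is $\eta U_{j,k}/\sigma^2$, where $U_{j,k}=y_{j,k}+\sum_{l<k}\sum_ay_{a,l}$. For all actions $i$ and $j$,
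\begin{equation}\label{eq:U}
U_{i,k}-U_{j,k}=y_{i,k}-y_{j,k},\qquad U_{i,k+1}-U_{j,k}=y_{i,k+1}+\sum_{a\ne j}y_{a,k}.
\end{equation}
Also $y_{a,k}=y_{a,k+1}+\eta N_a$.

\paragraph{Part (b).}
We may assume $g_*>2\eta$. Let $q$ be the largest index with $\tau_q<g_*$. Then $1\le q\le m-1$ and $\tau_{q-1}\ge g_*-2\eta$. For $k\le q$ we have $y_{*,k}\ge cN_*-C$. Call levels below $q$ \emph{low}, and put $\bar g_t=t^{-1}\sum_{s<t}g_{A_s}$. Fix $v<v'<\tau_{q-1}$ with $v$ different from every $g_a$. It suffices to show that $\bar g_t\ge v$ at all late times. We make three observations.

\begin{enumerate}
\item In late periods with $\bar g_t\le v'$, only low levels are drawn. Indeed, for $k\ge q$, \eqref{eq:U} gives $U_{j,k}-U_{j,k-1}\le t(\bar g_t-\tau_{k-1})+o(t)$.
\item A low model $(j,k)$ is drawn only finitely often in periods with $y_{j,k}\le0$. In those periods its posterior is at most $Ce^{-cN_*}\pi_t(*,k)$, so (F1) and (F2) apply. In particular, if $g_j<\tau_k$, it is drawn only finitely often in total.
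\item A low model $(j,k)$ with $\tau_k\le g_j<v$ is not drawn in late periods with $\bar g_t\ge v$, because there
\[
U_{*,k+1}-U_{j,k}\ge t(\bar g_t-\tau_k)-N_j(g_j-\tau_k)-o(t)\ge t(v-g_j)-o(t).
\]
\end{enumerate}

Thus, in late periods with $v\le\bar g_t\le v'$, the action played has mean above $v$. The steps of $\bar g_t$ tend to zero, so it crosses $v$ downward only finitely often.

It remains to exclude that $\bar g_t<v$ at all late times. In that case all late draws are low. Let $k$ be the lowest level drawn infinitely often. By observation 2, every action $a$ that is played infinitely often has $g_a\ge\tau_k$. If $g_a=\tau_k$, its late plays all come from model $(a,k)$, and infinitely many of them have $y_{a,k}=W_a(N_a)\le0$. This contradicts observation 2. Hence the inequality is strict, and $y_{a,k}\ge-C$ for every action. Now \eqref{eq:U} gives $U_{*,k+1}-U_{j,k}\ge cN_*-C$ for all $j$. By (F1) and (F2), level $k$ is drawn only finitely often, a contradiction.

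\paragraph{Part (c).}
Put $\beta=4m$ and $\zeta=m/K$. Since $m\ge K$, we have $\beta/2\ge K(\zeta+1)$. Up to a common term, the log-posterior is $\eta\tilde U_{j,k}/\sigma^2$ with $\tilde U_{j,k}=U_{j,k}+K\beta k$. A model whose $\tilde U$ is more than $\zeta$ below the maximum has posterior at most $e^{-\eta\zeta/\sigma^2}=1/(KmT^2)$. So the event $E$ that no such model is drawn before $T$ has probability at least $1-1/T$.

Let $\xi$ be the least $u\ge0$ such that $W_*(N)+Nu\ge-\beta/2$ for all $N$. By Hoeffding's lemma, $\exp(-8u(W_*(N)+Nu))$ is a supermartingale. The maximal inequality gives $\Prob(\xi>u)\le e^{-4\beta u}$, so $\E\xi\le1/(4\beta)$. We claim that on $E$
\begin{equation}\label{eq:path}
\sum_{t<T}R_t\ge T(g_*-\xi-2\eta)-K(\beta+\zeta+1).
\end{equation}
This is trivial if $g_*-\xi<\tau_1$. Otherwise let $k\ge1$ be the largest index with $\tau_k\le g_*-\xi$. Then $y_{*,l}\ge-\beta/2$ at all times for all $l\le k$. Let $d_t=t-\max_aN_a(t)$, which is nondecreasing. We show by induction on $t\le T$ that
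\begin{equation}\label{eq:inv}
y_{a,k}(t)\ge-\beta-\zeta-1-\eta d_t/K\quad\text{for every }a.
\end{equation}
This holds at $t=0$. Assume it at $t<T$, and let $(j,l)$ be the model drawn. If $l<k$, then $\sum_{a\ne j}N_a\ge d_t$, \eqref{eq:U} and \eqref{eq:inv} give
\[
\tilde U_{*,l+1}-\tilde U_{j,l}\ge K\beta-\frac\beta2+\sum_{a\ne j}(y_{a,k}+\eta N_a)\ge\frac\beta2-(K-1)(\zeta+1)>\zeta,
\]
which is impossible on $E$. So $l\ge k\ge1$. Comparison within level $l$ gives $y_{a,l}\le y_{j,l}+\zeta$ for all $a$. Let $i$ be a most played action. Comparison with $(i,l-1)$ gives
\[
-\zeta\le K\beta+y_{j,l}+\sum_{a\ne i}y_{a,l}+\eta d_t\le K\beta+Ky_{j,l}+(K-1)\zeta+\eta d_t.
\]
Hence $y_{j,k}\ge y_{j,l}\ge-\beta-\zeta-\eta d_t/K$. The new reward lowers $y_{j,k}$ by at most one and leaves the other $y_{a,k}$ unchanged. This proves \eqref{eq:inv} at $t+1$.

Summing \eqref{eq:inv} over $a$ at time $T$ and using $\tau_k\ge g_*-\xi-\eta$ gives \eqref{eq:path}. Therefore
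\[
T\,\E[AR_T]\le\frac{2T}{m}+\frac{T}{16m}+4Km+m+K+1\le10\sqrt{KT}.
\]
The last step uses $\sqrt{T/K}\le m\le\frac32\sqrt{T/K}$ and $\sqrt{KT}\ge K^2\ge4$. \qed

\subsection{Proof of Theorem \ref{thm:complete}}

Let $\eta=1/\lceil1/\eps\rceil$. For $\vartheta\in\Theta_0$ let $G=\{0,\eta,\dots,1\}\cup\{\vartheta_1,\dots,\vartheta_K\}$. To \emph{clip} a vector to an interval is to project each coordinate onto it. The \emph{family} of $\vartheta$ consists of $\vartheta$ and all vectors obtained by clipping $\vartheta$ to $[s,s']$ and then resetting one coordinate to $h$, where $s\le s'<h$ lie in $G$. It has at most $K|G|^3$ members. We check Proposition~\ref{prop:order} for the union of the families, with the actions ordered by increasing mean.

Let $\theta$ be in the family of $\vartheta$, with maximizer $j\ne*$. There is a clipped version $\bar\vartheta$ of $\vartheta$ that equals $\theta$ outside $j$ and has $\bar\vartheta_j\le\theta_j$. Let $h\in G$ be nearest to $g_*$, with $h=\theta_*$ if possible. The gap exceeds $\eta$, so for $a\ne*$ every point of $G$ nearest to $g_a$ lies below $h$. Let $s'$ be the predecessor of $h$ in $G$, and let $s\le s'$ be the smallest point of $G$ nearest to $g_j$. Obtain $\gamma$ by clipping $\bar\vartheta$ to $[s,s']$ and resetting coordinate $*$ to $h$. Two successive clips are a single clip, so $\gamma$ is in the family. Its unique maximizer is $*$, and it overshadows $\theta$ at $*$.

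Take $a\succ j$ with $a\ne*$. Since $g_a\ge g_j$, the point $s$ is strictly closer to $g_a$ than every smaller point of $G$. Since $g_a<(s'+h)/2$, the point $s'$ is strictly closer than every larger point of $G$. This gives (i).

At $j$, if $\theta_j\le s$, then $\gamma_j=s$ and $\gamma$ overshadows $\theta$. If $\theta_j>s$, then $s\le\gamma_j\le\theta_j$. Overshadowing can then fail only if $\gamma_j=s$ and $\theta_j$ is also nearest to $g_j$. In that case $\theta_*\le\theta_j<h=\gamma_*$, which is the second alternative of (ii). \qed

\subsection{Proof of Theorem \ref{thm:cov}}

For positive integers $d$ and $k$, we have, up to absolute constant factors,
\begin{equation}\label{eq:binom}
\log\binom{d+k}{d}\asymp\min(d,k)\,\log\frac{2\max(d,k)}{\min(d,k)}.
\end{equation}
The right side changes by a bounded factor when $d$ and $k$ do.

\paragraph{Lower bound.}
Let $d=n-1$, $k=\lfloor\eps^{-2}/800\rfloor\ge1$ and $\kappa=1/(8\sqrt{3k})$. Then $2\eps<\kappa<1/8$. Let $X$ be uniform on $\{-1,1\}^d$. Policy $\mu_0$ always plays action 1. For $1\le i\le d$, policy $\mu_i$ plays action 2 if $x_i=1$ and action 1 otherwise.

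The compact convex set $\{\E[Xb(X)]:|b|\le1\}$ has support function $w\mapsto\E|\langle w,X\rangle|$. This is at least $\|w\|_2/\sqrt3$, by H\"older's inequality and $\E\langle w,X\rangle^4\le3\|w\|_2^4$. The set therefore contains the Euclidean ball of radius $1/\sqrt3$. Let
\[
\mathcal Z=\{z\in\mathbb Z_{\ge0}^d:\|z\|_2^2\le k\}.
\]
For each $z\in\mathcal Z$ choose $|b_z|\le1$ with $\E[Xb_z(X)]=z/\sqrt{3k}$. Passing to its odd part, we may assume $\E b_z=0$. Then $u_z=\frac12+\frac14b_z$ takes values in $[\frac14,\frac34]$, and
\[
\E\bigl[u_z(X)\one\{X_i=1\}\bigr]=\tfrac14+\kappa z_i.
\]

Take distinct $z,z'\in\mathcal Z$, labeled so that $z_i>z_i'$ for some $i$. Give action 2 the mean $(u_z(x)-\kappa)\one\{x_i=1\}$, and give actions $3,\dots,K$ the mean zero. Let action 1 have mean $u_z$ in environment $g$ and $u_{z'}$ in environment $g'$.

Under $g$, action 1 leads by at least $\kappa$ at every $x$. The gap is at least $\kappa/2>\eps$, so robustness forces $\Prob_g(F_{\mu_0})=1$. Under $g'$,
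\[
V(\mu_i)-V(\mu_0)=\kappa(z_i-z_i')-\frac\kappa2>\eps,\qquad V(\mu_l)-V(\mu_0)\le\frac3{16}-\frac14<0\quad(l\ne0,i).
\]
So robustness forces $\Prob_{g'}(F_{\mu_0})=0$. These conclusions survive a small perturbation of the finitely many $u_z$, so we may take them all regular. By Proposition~\ref{prop:sep}, the sets $S_{\mu_0}(u_z)$ are disjoint, and $|\Theta|\ge|\mathcal Z|$.

If $k\le d$, counting vectors of zeros and ones gives $|\mathcal Z|\ge\max(2,d/k)^k$. If $k>d$, then $|\mathcal Z|\ge(1+\lfloor\sqrt{k/d}\rfloor)^d\ge\max(2,\sqrt{k/d})^d$. The lower bound follows from \eqref{eq:binom}.

\paragraph{Upper bound: the class.}
Now let $\alpha=\eps/4$ and $k=\lceil\alpha^{-2}\rceil+1$. Put $D_{\mu\nu}=\{x:\mu(x)\ne\nu(x)\}$. A \emph{baseline} for $\mu$ is a multiset of at most $k$ functions of the form $\pm\alpha\one_{D_{\mu\nu}}$ with $\nu\in\Pi\setminus\{\mu\}$. We write $b(x)$ for their sum and $|b|$ for their number. Define the following functions of an observation $(x,a,r)$:
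\begin{align*}
z_\mu&=r\,\one\{a=\mu(x)\},&
\ell_{\mu,b}&=\one\{a=\mu(x)\}\bigl[(r-b(x))^2+\alpha^2|b|\bigr],\\
\psi^{\rm lead}_{\mu,\nu}&=z_\nu-z_\mu+\frac{\eps}{2K},&
\psi^{\rm val}_{\mu,\nu,b}&=\one\{a=\nu(x)\ne\mu(x)\}\,(r-b(x)).
\end{align*}
Let $B$ bound all of them in absolute value. Choose $L_2>BK/\alpha^2$ and $L_1>(L_2+1)BK/\eps$.

For each $\mu$ and each baseline $b$ there are $2n-1$ models $(\mu,b,\psi)$. Here $\psi$ is $0$, a \emph{lead test} $\psi^{\rm lead}_{\mu,\nu}$, or a \emph{value test} $\psi^{\rm val}_{\mu,\nu,b}$, with $\nu\ne\mu$. On $0\le r\le1$ the model has Lebesgue density
\[
\exp\bigl(L_1z_\mu-L_2\ell_{\mu,b}+\psi-L_3\bigr),
\]
where the common constant $L_3$ makes all these densities at most $1/2$. The remaining mass is a mixture of the uniform laws on $[-2,-1]$ and $[2,3]$. Its weights can be chosen to give the model any mean in $[0,1]$ at each $(a,x)$. If $\psi=0$, we choose the mean $\one\{a=\mu(x)\}$, so the model \emph{exploits} $\mu$. Otherwise we choose the mean $1/2$ at all actions. Such a model is an \emph{auditor}, and it plays uniformly at random.

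There are $n(2n-1)\binom{2n-2+k}{k}$ models. By \eqref{eq:binom} this is within the claimed bound.

\paragraph{Upper bound: accurate baselines.}
Fix an environment with gap greater than $\eps$. Let $J_\mu(b)$ be the mean of $\ell_{\mu,b}$ when $\mu$ is followed. Call $b$ \emph{accurate} if
\[
\bigl|\E\bigl[\one_{D_{\mu\nu}}(X)\bigl(g(\mu(X),X)-b(X)\bigr)\bigr]\bigr|\le2\alpha\quad\text{for all }\nu\ne\mu.
\]
If $b$ is not accurate, then some baseline $b'$ satisfies
\begin{equation}\label{eq:improve}
J_\mu(b')\le J_\mu(b)-\alpha^2.
\end{equation}
Indeed, if $|b|=k$, the empty baseline works, since $J_\mu(b)\ge\alpha^2k\ge1+\alpha^2$. If $|b|<k$, add a violating term with the appropriate sign. This changes $J_\mu$ by at most $-4\alpha^2+\alpha^2+\alpha^2$.

A period has \emph{type $\mu$} if a model exploiting $\mu$ is drawn, and \emph{type $0$} if an auditor is drawn. Let $N_\mu$ and $N_0$ count these periods, and let $p_t(0)$ be the posterior mass of the auditors. The observations of each type can be assigned in advance as an i.i.d.\ sequence, so the strong law applies within each type. A value test $\psi^{\rm val}_{\mu,\nu,b}$ is identically zero in periods of type $\mu$. If $b$ is accurate, its mean $\E_0$ in periods of type $0$ satisfies
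\begin{equation}\label{eq:val}
\bigl|K\,\E_0\psi^{\rm val}_{\mu,\nu,b}-\bigl(V(\nu)-V(\mu)\bigr)\bigr|\le\eps/2.
\end{equation}

\paragraph{Step 1: at most one policy is exploited infinitely often.}
Let $Z_\mu(t)$ be the sum of $z_\mu$ over the periods before $t$. If $Z_\mu-Z_\nu<\eps t/(4K)$ for some $\nu\ne\mu$, then $(\mu,b,0)$ trails $(\mu,b,\psi^{\rm lead}_{\mu,\nu})$ by more than $\eps t/(4K)$ in log-likelihood. By (F1), every late period of type $\mu$ has $Z_\mu-Z_\nu\ge\eps t/(4K)$ for all $\nu\ne\mu$.

Let $s<t$ be consecutive late exploiting periods, of distinct types $\mu$ and $\nu$. From $s$ to $t$, the difference $Z_\nu-Z_\mu$ rises by at least $\eps t/(4K)$. All periods strictly between them have type $0$, so this rise equals $(t-s)(V(\nu)-V(\mu))/K+o(t)$. Hence $V(\nu)>V(\mu)$. There can be only finitely many such switches.

\paragraph{Step 2: no policy other than $\mu^*$ is exploited infinitely often.}
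Let $\mu$ be the policy that is exploited infinitely often, or $\mu=\mu^*$ if there is none. All late periods have type $\mu$ or $0$. The sum of $\ell_{\mu,b}$ is therefore $(N_\mu+N_0/K)J_\mu(b)+o(t)$, and $N_\mu+N_0/K\ge t/K-C$. By \eqref{eq:improve}, a model $(\mu,b,\psi)$ with inaccurate $b$ trails $(\mu,b',0)$ by at least $(L_2\alpha^2/K-B)t-o(t)$. Its posterior is at most $Ce^{-ct}$.

Suppose $\mu\ne\mu^*$, and let $b$ be accurate. By \eqref{eq:val}, the sum of $\psi^{\rm val}_{\mu,\mu^*,b}$ is at least $cN_0-C$. Hence $\pi_t(\mu,b,0)\le Ce^{-cN_0}p_t(0)$. By (F1) and (F2), $\mu$ is exploited only finitely often, a contradiction. So $\mu=\mu^*$.

\paragraph{Step 3: auditing is logarithmic.}
For $\nu\ne\mu^*$, the mean of $z_{\mu^*}-z_\nu$ exceeds $\eps/K$ in periods of type $0$. In periods of type $\mu^*$ it is
\[
\E\bigl[\one_{D_{\mu^*\nu}}(X)\,g(\mu^*(X),X)\bigr]\ge V(\mu^*)-V(\nu)>\eps.
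\]
Thus $Z_{\mu^*}-Z_\nu\ge\eps t/K-o(t)$. By the choice of $L_1$, every model $(\nu,b,\psi)$ with $\nu\ne\mu^*$ has posterior at most $Ce^{-ct}$. The same holds for the lead-test auditors of $\mu^*$, whose tests sum to at most $-\eps t/(2K)+o(t)$. By Step 2 it also holds for the models of $\mu^*$ with inaccurate baselines.

The remaining auditors carry value tests $\psi^{\rm val}_{\mu^*,\nu,b}$ with accurate $b$. By \eqref{eq:val}, these tests sum to at most $C-cN_0$. Altogether $p_t(0)\le Ce^{-cN_0(t)}$. By (F1), only finitely many periods of type $0$ have $N_0(t)\ge(2/c)\log t$. Hence $N_0(T)=O(\log T)$. All other late periods follow $\mu^*$, so $AR_T\to0$. \qed

\end{document}
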